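\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Horizon-Free Monotonic Policy Iteration\\ from Low-Precision Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic policy iteration methods promise that no update makes the policy worse, but the known bounds on the number of updates grow either with the horizon or superpolynomially with the size of the problem. Strongly polynomial linear programming removes the horizon when the Markov decision process is known exactly. It gives no such guarantee to a method that sees only estimates. We give a policy iteration algorithm that never reads the rewards, and that knows the transition probabilities and the advantages of its current policy to only $O(\log m)$ significant bits, where $m$ is the number of state-action pairs. Every update switches one action and improves the policy. With $n$ states and horizon $H$, the algorithm reaches an exactly optimal policy after $O(m^3n(\log m+\log\log H))$ updates, and after at most $O(m^6n^4)$ updates however large $H$ is. It runs in polynomial time. If the advantage estimates also have additive error, the same bounds hold for reaching a near-optimal policy.
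\end{abstract}

\section{Introduction}

Conservative policy iteration \citep{KL02}, safe policy iteration \citep{PRPC13} and trust region policy optimization \citep{SLMJA15} share one plan: estimate the advantages of the current policy, and use a policy improvement bound to choose an update that cannot hurt. \citet{Ach16} proved such a bound with an average policy divergence, extended it to inexact advantage estimators, and based Easy Monotonic Policy Iteration (EMPI) on it. Monotonicity by itself says nothing about progress. The surrogate gain in EMPI is at most $2\epsilon$ times the average total variation divergence, and the penalty is $2\gamma\epsilon/(1-\gamma)$ times the same quantity, so for $\gamma\ge1/2$ the current policy already solves the update problem. We ask how quickly a monotonic method that works from estimates can reach an optimal policy, and whether it must slow down as the horizon $H=1/(1-\gamma)$ grows.

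The standard methods do slow down, even with exact advantages. Howard's policy iteration and Dantzig's simplex rule need a number of updates polynomial in the size of the problem and in $H$ \citep{Ye11,Sch16}. The horizon can be removed for Dantzig's rule when transitions are deterministic \citep{PY15}. At large horizons, however, Howard's method takes exponentially many updates \citep{Fea10,HDJ12}, even with deterministic transitions \citep{ZY26}, and the usual randomized rules are superpolynomial \citep{FHZ11}. The random-facet rule reads only the signs of the advantages and has a horizon-free bound, but that bound is $\exp(O(\sqrt{n\log m}))$ \citep{Kal92,MSW96}. Interior point methods depend on the horizon through $\log H$ \citep{Ye05}. Following the central path cannot remove this dependence, because its straight line complexity \citep{ADLNV22} can be exponential for Markov decision processes \citep{SLC26}.

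If all of the data are known exactly, the question now has a short answer. Linear programming is strongly polynomial, by a 2026 result of OpenAI \citep[see][]{LP26}, so one can compute an optimal policy first and then walk to it by at most $n$ improving switches. A method that works from estimates cannot do this. As we will see, solving the estimated problem exactly can increase the true suboptimality by an unbounded factor.

We show that exact data are unnecessary. Our algorithm is given the transition probabilities once, and the advantages of each policy it visits, all with relative error $1/\mathrm{poly}(m)$. It visits only deterministic policies, each better than the last. It runs in polynomial time and finds an optimal policy after a number of updates polynomial in $m$ alone (Theorem~\ref{thm:main}). To our knowledge, no such guarantee was known for a polynomial-time method with this information. The result concerns tabular problems, and it does require the coarse transition model.

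The proof has two parts. The first is a policy improvement bound that covers all policies at once, with an error proportional to a cost that we are free to choose. The second is a way of choosing that cost so that the suboptimality of the actions is learned, to within a polynomial factor, one action at a time. We borrow the entrywise perturbation bound of \citet{OC93}, the barycentric spanners of \citet{AK08}, and the decomposition of \citet{FT87}. Measuring progress one variable at a time goes back to \citet{Tar86}, and \citet{DNV20} use that approach to obtain exact solutions from approximate solvers, given exact data and with a dependence on a condition number. Our scale parameter $g$ plays a role similar to the gap in the max central path of \citet{ADLNV22}.

\section{Preliminaries}

Consider a Markov decision process (MDP) with $n$ states, finitely many actions in each state, real rewards, transition probabilities $P$, and discount factor $\gamma\in[0,1)$. Let $E$ be the set of state-action pairs, with $m=|E|\ge2$. All policies are stationary and deterministic, and we write $e\in\pi$ if $e=(s,\pi(s))$ for some $s$. The value function $V^\pi$ and the advantage function $A^\pi=Q^\pi-V^\pi$ have their usual meanings. We fix a policy $\pi^*$ that is optimal in every state.

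Let $J(\pi)$ be the average of $V^\pi$ over a uniformly random starting state. A policy that maximizes $J$ is optimal in every state. Let $d^\pi$ be the normalized discounted state distribution from the uniform start, and define the occupancy vector $x^\pi\in\R^E$ by $x^\pi_{(s,a)}=d^\pi(s)\mathbf 1\{a=\pi(s)\}$. Its entries sum to one. Define the \emph{loss} of a policy and the \emph{regret} of a pair by
\[
\ell(\pi)\doteq(1-\gamma)\bigl(J(\pi^*)-J(\pi)\bigr),\qquad c_e\doteq-A^{\pi^*}(e)\ge0 .
\]
The performance difference identity \citep{KL02,Ach16} says that, for all policies $\pi$ and $\sigma$,
\begin{equation}\label{eq:pdl}
\ell(\pi)-\ell(\sigma)=\ip{x^\sigma}{A^\pi},\qquad\text{and in particular}\qquad \ell(\sigma)=\ip{c}{x^\sigma}.
\end{equation}
An \emph{improving switch} changes $\pi$ in one state $s$, to an action $a$ with $A^\pi(s,a)>0$. It raises the value of $s$ and lowers the value of no state \citep{Put94}.

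It is convenient to fold the discount into the transitions. Define
\[
K(t|s,a)\doteq\gamma P(t|s,a)+\frac{1-\gamma}{n}.
\]
Then $d^\pi$ is the stationary distribution of $K$ under $\pi$. We can now say what the algorithm knows.

\begin{assumption}\label{ass}
Let $\delta=(60mn)^{-3}$. The algorithm is given a rational $\zeta\ge0$ and a rational transition kernel $\hat K$ with $|\hat K-K|\le\delta K$ entrywise. At its initial policy, and at each policy $\pi$ that it moves to, it receives a rational vector $\hat A^\pi$ with
\[
|\hat A^\pi(e)-A^\pi(e)|\le\delta\max\{|A^\pi(e)|,\zeta\}\qquad\text{for all }e\in E .
\]
The errors may be chosen adversarially. The algorithm has no other access to the rewards or transitions.
\end{assumption}

Knowing $\gamma$, and knowing $P$ with relative error $\delta$, gives a kernel of the required accuracy. The case $\zeta=0$ is pure relative error, and $\zeta>0$ allows additive error $\delta\zeta$. We use two further constants,
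\[
\theta\doteq4n\delta,\qquad \eta\doteq108m^2\theta=\frac1{500mn^2},
\]
and note that $m\theta<10^{-5}$.

Let $y^\sigma$ be the occupancy vector of $\sigma$ computed from $\hat K$, and let $q\ge1/(2nH)$ be the smallest entry of $\hat K$. Then $q\le y^\sigma_e\le1$ for $e\in\sigma$. By the Markov chain tree theorem,
\begin{equation}\label{eq:tree}
y^\sigma_{(s,\sigma(s))}=\frac{T(s)}{\sum_tT(t)},
\end{equation}
where $T(s)$ is the sum, over spanning trees directed toward $s$, of the product of $\hat K(t'|t,\sigma(t))$ over the $n-1$ edges $t\to t'$. The same formula with $K$ gives $x^\sigma$. This yields the bound of \citet{OC93} in the form that we need.

\begin{lemma}\label{lem:model}
For every policy $\sigma$ and pair $e$, we have $|y^\sigma_e-x^\sigma_e|\le\theta\min\{x^\sigma_e,y^\sigma_e\}$. If $|A^\pi(e)|\ge\zeta$, then also
\[
|y^\sigma_e\hat A^\pi(e)-x^\sigma_eA^\pi(e)|\le\theta\,x^\sigma_e\,|A^\pi(e)| .
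\]
\end{lemma}

\begin{proof}
Put $\rho=(1+\delta)/(1-\delta)$. Replacing $K$ by $\hat K$ multiplies each tree product by a number between $(1-\delta)^{n-1}$ and $(1+\delta)^{n-1}$. So $y^\sigma_e$ and $x^\sigma_e$ are within a factor $\rho^{n-1}$ of each other. The advantage estimate contributes at most one more factor $\rho$. Finally, $\rho^n\le e^{3n\delta}\le1+\theta$.
\end{proof}

\begin{remark}
The obvious update maximizes $\ip{y^\sigma}{\hat A^\pi}$ over $\sigma$. It fails even when $\hat K=K$ and $\zeta=0$. Take two states $s,t$, where the agent can stay or move to the other state. Staying pays $0$ at $s$ and $1-\gamma$ at $t$, and moving pays $-\delta/2$. For $\gamma$ near one, the policy $\pi$ that always stays has loss at most $(1-\gamma)/2$, and the advantages of moving are $\gamma-\delta/2$ and $-1-\delta/2$. Suppose that the estimates multiply these by $1+\delta$ and $1-\delta$. The predicted gain of always moving is then $(\delta\gamma-1+\gamma)/2$, and every other predicted gain is at most $1-\gamma$. As $\gamma\to1$ the update therefore chooses to always move, which has loss at least $\delta/2$. The failure comes from cancellation between advantages of opposite signs.
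\end{remark}

\section{Main Results}

This section builds a policy improvement bound that is not harmed by cancellation. We first show how to measure a policy that may be worse than the current one without moving to it.

Call a switch to the pair $e$ \emph{safe} if $\hat A^\pi(e)>2\zeta$. By Assumption~\ref{ass},
\begin{equation}\label{eq:safe}
\hat A^\pi(e)>2\zeta\ \Longrightarrow\ A^\pi(e)>\zeta,\qquad\quad
\hat A^\pi(e)\le2\zeta\ \Longrightarrow\ A^\pi(e)\le3\zeta .
\end{equation}
All of our updates will be safe switches. Write $\pi_0,\pi_1,\dots$ for the policies visited, and $e_j$ for the pair that is switched in to get from $\pi_j$ to $\pi_{j+1}$.

To \emph{propose} a policy $\sigma$ means to make safe switches to pairs of $\sigma$, one at a time, until none is available. Each such switch makes one more state agree with $\sigma$, so a proposal takes at most $n$ updates. If the proposal of $\sigma$ ended at $\pi_i$ and the current policy is $\pi_k$, define
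\[
D(\sigma)\doteq\ell(\sigma)-\ell(\pi_k),\qquad
\hat D(\sigma)\doteq-\ip{y^\sigma}{\hat A^{\pi_i}}+\sum_{j=i}^{k-1}y^{\pi_{j+1}}_{e_j}\hat A^{\pi_j}(e_j).
\]
The algorithm can compute $\hat D(\sigma)$.

\begin{lemma}\label{lem:ledger}
At every time after $\sigma$ has been proposed, $D(\sigma)\ge-3\zeta$ and
\[
|\hat D(\sigma)-D(\sigma)|\le\theta\,\bigl(D(\sigma)+7\zeta\bigr).
\]
\end{lemma}

\begin{proof}
Every pair of $\pi_{j+1}$ other than $e_j$ has zero advantage under $\pi_j$. So \eqref{eq:pdl} gives
\[
D(\sigma)=-\sum_{e\in\sigma}x^\sigma_eA^{\pi_i}(e)+\sum_{j=i}^{k-1}x^{\pi_{j+1}}_{e_j}A^{\pi_j}(e_j).
\]
Call a term of the first sum \emph{small} if $A^{\pi_i}(e)>-\zeta$. Because the proposal ended at $\pi_i$, \eqref{eq:safe} gives $|A^{\pi_i}(e)|\le3\zeta$ for such a term. The small terms therefore contribute at least $-3\zeta$ to $D(\sigma)$. Each is estimated with error at most $(3\delta+3\theta)\zeta y^\sigma_e$, and these errors sum to at most $4\theta\zeta$.

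Every other term contributes a nonnegative amount, and is estimated with relative error $\theta$ by Lemma~\ref{lem:model}. Hence $D(\sigma)\ge-3\zeta$. These other terms sum to at most $D(\sigma)+3\zeta$, so the total error is at most $\theta(D(\sigma)+3\zeta)+4\theta\zeta$.
\end{proof}

Next we want to extrapolate from a few proposed policies to all policies. The loss is linear in $x^\sigma$, but we know only $y^\sigma$. Reward shaping shows that the loss is nearly linear in $y^\sigma$ as well. For a vector $w\in\R^E$ with positive entries, put
\[
\omega(\sigma)\doteq\ip{w}{y^\sigma},\qquad p^\sigma\doteq y^\sigma/\omega(\sigma).
\]

\begin{lemma}\label{lem:linear}
Let $\lambda\in\R$, let $F(\sigma)=(\ell(\sigma)-\lambda)/\omega(\sigma)$, and let $\Phi=\max_\sigma|F(\sigma)|$. There is a vector $z\in\R^E$ such that $|F(\sigma)-\ip{z}{p^\sigma}|\le4\theta\Phi$ for every policy $\sigma$.
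\end{lemma}

\begin{proof}
Put $\Phi'=(1+\theta)\Phi$. By Lemma~\ref{lem:model}, $|\ell(\sigma)-\lambda|\le\Phi'\ip{w}{x^\sigma}$. So the vector $b=c-\lambda\mathbf 1+\Phi'w$ satisfies
\[
0\le\ip{b}{x^\sigma}\le2\Phi'\ip{w}{x^\sigma}\qquad\text{for every }\sigma .
\]
Apply \eqref{eq:pdl} to the MDP with the same transitions and with rewards $-b$. Its regret vector $c'\ge0$ satisfies $\ip{b}{x^\sigma}=\ip{c'}{x^\sigma}+b_0$, where $b_0=\min_\tau\ip{b}{x^\tau}\ge0$. Let
\[
z=(c'+b_0\mathbf 1)-\Phi'w .
\]
Then $\ip{z}{x^\sigma}=\ell(\sigma)-\lambda$. Since $c'+b_0\mathbf 1$ is nonnegative,
\[
\ip{|z|}{x^\sigma}\le\ip{b}{x^\sigma}+\Phi'\ip{w}{x^\sigma}\le3(1+\theta)^2\Phi\,\omega(\sigma)\le4\Phi\,\omega(\sigma).
\]
By Lemma~\ref{lem:model}, $|\ip{z}{y^\sigma-x^\sigma}|\le4\theta\Phi\,\omega(\sigma)$. Divide by $\omega(\sigma)$.
\end{proof}

The error here scales with the distance of the losses from $\lambda$, and not with the losses themselves. This matters because the algorithm does not know how far its current policy is from optimal.

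To choose which policies to propose, we use the following result of \citet{AK08}. Given a compact set that spans a known vector space, polynomially many linear optimizations over the set find a basis, drawn from the set, in which every point of the set has coefficients in $[-2,2]$. Applied to the points $p^\sigma$, this gives policies $\sigma_1,\dots,\sigma_r$ with $r\le m$ such that the $p^{\sigma_i}$ are linearly independent and, for every $\sigma$,
\begin{equation}\label{eq:span}
p^\sigma=\sum_i\alpha_i(\sigma)\,p^{\sigma_i},\qquad|\alpha_i(\sigma)|\le2 .
\end{equation}

\begin{theorem}\label{thm:bound}
Let $w$ have positive entries, all at least $7\zeta$. Propose $\sigma_1,\dots,\sigma_r$, which takes at most $mn$ updates, and let $\pi$ be the resulting policy. At this time put
\[
\hat F_i\doteq\hat D(\sigma_i)/\omega(\sigma_i),\qquad M\doteq\max\{1,\hat F_1,\dots,\hat F_r\},
\]
and choose $\hat z$ with $\ip{\hat z}{p^{\sigma_i}}=\hat F_i$ for all $i$. Then every policy $\sigma$ satisfies
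\begin{align}
|\ell(\sigma)-\ell(\pi)|&\le3mM\,\omega(\sigma),\label{eq:range}\\
|\ell(\sigma)-\ell(\pi)-\ip{\hat z}{y^\sigma}|&\le36m^2\theta M\,\omega(\sigma).\label{eq:surrogate}
\end{align}
\end{theorem}

\begin{proof}
Take $F$, $\Phi$ and $z$ from Lemma~\ref{lem:linear} with $\lambda=\ell(\pi)$, and write $F_i=F(\sigma_i)$. Since $\omega\ge7\zeta$, Lemma~\ref{lem:ledger} gives $F_i\ge-3/7$ and $|\hat F_i-F_i|\le\theta(F_i+1)$. It follows that $\hat F_i\ge-1$, so $|\hat F_i|\le M$. It also follows that $F_i+1\le(\hat F_i+1)/(1-\theta)\le3M$, so $|\hat F_i-F_i|\le3\theta M$.

By \eqref{eq:span},
\[
F(\sigma)-\ip{\hat z}{p^\sigma}=\bigl(F(\sigma)-\ip{z}{p^\sigma}\bigr)+\sum_i\alpha_i(\sigma)\bigl(\ip{z}{p^{\sigma_i}}-\hat F_i\bigr).
\]
Using $m\ge2$, we obtain
\begin{equation}\label{eq:interp}
|F(\sigma)-\ip{\hat z}{p^\sigma}|\le4\theta\Phi+2m(4\theta\Phi+3\theta M)\le10m\theta\Phi+6m\theta M .
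\end{equation}
Also $|\ip{\hat z}{p^\sigma}|\le2mM$. Maximizing over $\sigma$ gives $(1-10m\theta)\Phi\le(2+6\theta)mM$, so $\Phi\le3mM$. This is \eqref{eq:range}. Substituting it into \eqref{eq:interp} gives \eqref{eq:surrogate}.
\end{proof}

Like the bound of \citet{Ach16}, inequality \eqref{eq:surrogate} consists of a surrogate and a penalty. Here the penalty is the expected cost $w$ of the new policy under the model. The algorithm designer chooses $w$, and its entries may differ by arbitrarily many orders of magnitude.

\section{Horizon-Free Monotonic Policy Iteration}

The algorithm keeps positive upper bounds $u_e\ge c_e$ on the regrets. Call a pair \emph{settled} if
\[
u_e\le33mn\,c_e .
\]
The algorithm cannot tell which pairs are settled, but it keeps a set $N\subseteq E$ that contains all of them. Its working hypothesis is that pairs in $N$ have regret $u_e$ and that other pairs have none. The predicted loss of a policy is then
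\[
h(\sigma)\doteq\sum_{e\in N}u_e\,y^\sigma_e,\qquad\text{and we write }h^*\doteq h(\pi^*).
\]
A policy that is much better than predicted exposes a pair of $N$ that is not settled. A policy that is much worse than predicted lets us settle a pair outside $N$. The second inference needs an upper bound on the loss of that policy, which we get by searching for the scale of $h^*$.

For a scale $g>0$ with $g\ge7\zeta$, the procedure $\textsc{Test}(g)$ applies Theorem~\ref{thm:bound} with $w_e=g+u_e\mathbf 1\{e\in N\}$, so that $\omega=h+g$. It has three outcomes.
\begin{itemize}
\item If $M\ge3$, it returns a \emph{witness} $(\tau,W)$. Here $\tau$ is a policy $\sigma_i$ with $\hat F_i=M$, and $W=\hat D(\tau)=M\omega(\tau)$.
\item If $M<3$, it finds a policy $\sigma$ that minimizes $\ip{\hat z}{y^\sigma}-7\eta\,h(\sigma)$.
\begin{itemize}
\item If $h(\sigma)\ge g/2$, it \emph{releases} a pair $e\in N$ that maximizes $u_ey^\sigma_e$.
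\item If $h(\sigma)<g/2$, it returns \emph{low}, together with $\sigma$.
\end{itemize}
\end{itemize}

\begin{lemma}\label{lem:test}
Suppose that $u\ge c$.
\begin{enumerate}
\item[(a)] A released pair is not settled.
\item[(b)] If $\textsc{Test}(g)$ returns low, then $h^*<g$ and $\ell(\sigma)\le6\eta g$.
\item[(c)] If $\textsc{Test}(g)$ returns a witness $(\tau,W)$ and $h^*\le2g$, then the revision
\begin{equation}\label{eq:revise}
u_e\leftarrow\min\{u_e,\ 11mW/y^\tau_e\}\qquad\text{for all }e\in\tau
\end{equation}
preserves $u\ge c$, and after it some pair outside $N$ is settled.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the policy at the end of the test. Suppose first that $M<3$. The right side of \eqref{eq:surrogate} is then at most $\eta(h+g)$. Applying \eqref{eq:surrogate} to the minimizer $\sigma$ and to $\pi^*$ gives
\begin{align*}
\ell(\sigma)-\ell(\pi)-8\eta h(\sigma)-\eta g
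&\le\ip{\hat z}{y^\sigma}-7\eta h(\sigma)\\
&\le\ip{\hat z}{y^{\pi^*}}-7\eta h^*
\ \le\ -\ell(\pi)-6\eta h^*+\eta g .
\end{align*}
Therefore
\begin{equation}\label{eq:key}
\ell(\sigma)+6\eta h^*\le8\eta h(\sigma)+2\eta g .
\end{equation}
If $h(\sigma)<g/2$, the right side is less than $6\eta g$. Both terms on the left are nonnegative, so (b) follows.

If $h(\sigma)\ge g/2$, then \eqref{eq:key} gives $\ell(\sigma)\le12\eta h(\sigma)$. The policy $\sigma$ has $n$ pairs, so the released pair satisfies $u_ey^\sigma_e\ge h(\sigma)/n>0$. By \eqref{eq:pdl} and Lemma~\ref{lem:model},
\[
c_ey^\sigma_e\le(1+\theta)\ell(\sigma)\le13\eta n\,u_ey^\sigma_e .
\]
Hence $33mn\,c_e\le\frac{429}{500}u_e<u_e$, which proves (a).

For (c), note that $W\ge3g\ge21\zeta$. Lemma~\ref{lem:ledger} then gives $0.9W\le D(\tau)\le1.1W$. Applying \eqref{eq:range} to $\pi^*$ gives
\[
\ell(\pi)\le3mM(h^*+g)\le9mMg\le9mW .
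\]
Since $\ell(\tau)=D(\tau)+\ell(\pi)$, we conclude that $0.9W\le\ell(\tau)\le10mW$. For $e\in\tau$ it follows that $c_ey^\tau_e\le(1+\theta)\ell(\tau)\le11mW$, so \eqref{eq:revise} preserves $u\ge c$.

The pairs of $N$ contribute at most $(1+\theta)h(\tau)\le(1+\theta)W/3\le0.4W$ to $\ell(\tau)=\ip{c}{x^\tau}$. So some $e\in\tau$ outside $N$ has $c_ex^\tau_e\ge W/(2n)$, and hence $c_ey^\tau_e\ge W/(3n)$. After the revision, this pair has $u_e\le11mW/y^\tau_e\le33mn\,c_e$.
\end{proof}

It remains to find a witness at a scale $g$ with $h^*\le2g$. Call a nondecreasing list $g_1,\dots,g_L$ of positive numbers a \emph{ladder} if it contains $2^{\lfloor\log_2h(\sigma)\rfloor}$ for every policy $\sigma$ with $h(\sigma)>0$. Algorithm~\ref{alg} does binary search on a ladder, so only $\log L$ matters. Put
\[
\Lambda\doteq\min\bigl\{\log_2m+\log_2\log_2(4H),\ (mn)^3\bigr\}.
\]

\begin{lemma}\label{lem:ladder}
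There is a ladder with $\log(L+2)=O(\Lambda)$. Its length, and its entry at any given index, can be computed from $\hat K$ and $u$ in polynomial time.
\end{lemma}

\begin{proof}
We give two ladders and use the shorter one.

If $h(\sigma)>0$, then $qu_e\le h(\sigma)\le u_e$, where $e$ is the pair of $\sigma$ in $N$ with the largest $u_e$. So the powers of two in $\bigcup_e[qu_e/2,\,u_e]$ form a ladder. Its length is at most $m(2+\log_2(2nH))$, which gives the first term in $\Lambda$.

For the second ladder, let $k=mn+m+1$. Let $\nu\in\mathbb Z^k$ list $\lfloor\log_2(\cdot)\rfloor$ of every entry of $\hat K$ and of $u$, followed by the number $1$. By \eqref{eq:tree}, a positive $h(\sigma)$ is a ratio of two sums. Each sum has at most $n^{n-1}$ terms, and each term is a product of at most $n$ of these entries. Keeping only the largest term of each sum changes $\log_2h(\sigma)$ by at most $n^2$. Rounding down the logarithms of the factors changes it by at most $2n$. The last coordinate of $\nu$ absorbs these errors, so
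\begin{equation}\label{eq:exponent}
\lfloor\log_2h(\sigma)\rfloor=\ip{b}{\nu}\quad\text{for some }b\in\mathbb Z^k\text{ with }\|b\|_1\le\beta\doteq6n^2 .
\end{equation}

We now decompose $\nu$ as in \citet{FT87}. Put $B=2\beta+1$. Given a rational vector $a\in\R^k$, the algorithm of \citet{LLL82} finds in polynomial time an integer $1\le Q\le2^{k(k+1)/4}B^k$ and a vector $v\in\mathbb Z^k$ with $\|Qa-v\|_\infty\le1/B$. Start with $\nu_1=\nu$. While $\nu_i\ne0$, apply this to $a=\nu_i/\|\nu_i\|_\infty$ to get $Q_i$ and $v_i$, and put
\[
t_i=\|\nu_i\|_\infty/Q_i,\qquad\nu_{i+1}=\nu_i-t_iv_i .
\]
Coordinates of $a$ equal to $0$ or $\pm1$ are approximated exactly, so the support of $\nu_i$ shrinks at each step and there are at most $k$ steps. Each step multiplies the common denominator by at most $Q_i$, so all numbers have polynomial size. We obtain $\nu=\sum_it_iv_i$, with $\|v_i\|_\infty\le Q_i$ and $t_{i+1}Q_{i+1}=\|\nu_{i+1}\|_\infty\le t_i/B$.

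By \eqref{eq:exponent}, every exponent that we need has the form $\sum_it_ij_i$ with integers $|j_i|\le\beta Q_i$. There are $2^{O(k^3)}$ such tuples $(j_i)$. The sum is nondecreasing in the lexicographic order of the tuples, because
\[
\sum_{l>i}2\beta Q_lt_l\le2\beta t_i\sum_{l\ge1}B^{-l}=t_i .
\]
Round each sum down, clip it to the interval from $\lfloor\log_2(q\min_eu_e)\rfloor$ to $\lfloor\log_2\max_eu_e\rfloor$, and raise two to the result. These operations preserve the order and leave the needed exponents unchanged. The resulting list is a ladder, and an index is converted to its tuple by a mixed-radix expansion.
\end{proof}

\begin{algorithm}[t]
\caption{Horizon-Free Monotonic Policy Iteration}\label{alg}
\textbf{Input:} an initial policy $\pi_0$, the model $\hat K$, and $\zeta\ge0$.

\smallskip
\emph{At all times:} if the current policy has no safe switch, halt. If a test releases a pair, remove that pair from $N$ and begin a new round.

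\smallskip
Set $N=E$, and set $u_e=3\|\hat A^{\pi_0}\|_\infty/q$ for all $e$. Then repeat the following round.
\begin{enumerate}
\item If $\zeta>0$, set $g_0=7\zeta$. If $\zeta=0$, find a policy $\tau_0$ that minimizes $h$, and:
\begin{itemize}
\item if $h(\tau_0)>0$, set $g_0=h(\tau_0)$;
\item otherwise propose $\tau_0$, make one more safe switch, and set $g_0=\hat D(\tau_0)/(10m)$.
\end{itemize}
\item Run $\textsc{Test}(g_0)$. If it returns low with policy $\sigma$, propose $\sigma$ and halt.
\item Take the ladder of Lemma~\ref{lem:ladder}, with each $g_j$ replaced by $\max\{g_j,g_0\}$. Set $i=0$ and $k=L+1$. While $k>i+1$, run $\textsc{Test}(g_j)$ for $j=\lfloor(i+k)/2\rfloor$. Set $i=j$ if it returns a witness, and $k=j$ if it returns low.
\item Revise $u$ by \eqref{eq:revise}, using the witness returned at $g_i$. Reset $N=E$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
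Under Assumption~\ref{ass}, for every MDP, every $\gamma\in[0,1)$ and every initial policy, each update made by Algorithm~\ref{alg} is an improving switch. The algorithm halts after $O(m^3n\Lambda)$ updates, at a policy $\pi$ with
\[
J(\pi^*)-J(\pi)\le\frac{4\zeta}{1-\gamma}.
\]
In particular, $\pi$ is optimal if $\zeta=0$. The running time is polynomial in $m$ and in the bit length of the numbers that the algorithm receives.
\end{theorem}

\begin{proof}
Every update is a safe switch, so it is improving by \eqref{eq:safe}.

\emph{The output.} If the algorithm halts because no switch is safe, then $\ell(\pi)=\ip{x^{\pi^*}}{A^\pi}\le3\zeta$. If it halts in Step 2 and $\zeta>0$, then $\ell(\sigma)\le42\eta\zeta\le\zeta$ by Lemma~\ref{lem:test}(b). After $\sigma$ is proposed, $\ell(\pi)\le\ell(\sigma)+3\zeta\le4\zeta$ by Lemma~\ref{lem:ledger}.

If $\zeta=0$, Step 2 never returns low. When $h(\tau_0)>0$, that outcome would give $h^*<\min_\sigma h(\sigma)$. When $h(\tau_0)=0$, the extra switch makes $D(\tau_0)>0$, so $g_0>0$. The loss of the current policy only decreases afterward. At the end of the test we therefore have
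\[
\ell(\tau_0)-\ell(\pi)\ge\frac{10mg_0}{1+\theta}>9m\,\omega(\tau_0),
\]
and \eqref{eq:range} forces $M>3$.

\emph{The invariants.} We claim that $u\ge c$ throughout, and that $N$ contains every settled pair. At the start, given $e$, choose a policy $\sigma$ that contains it. By \eqref{eq:pdl},
\[
c_ex^\sigma_e\le\ell(\sigma)=\ip{x^{\pi^*}-x^\sigma}{A^{\pi_0}}\le2\|A^{\pi_0}\|_\infty .
\]
Unless the algorithm halts at once, $\|\hat A^{\pi_0}\|_\infty>2\zeta$, and so $\|A^{\pi_0}\|_\infty\le\|\hat A^{\pi_0}\|_\infty/(1-\delta)$. Since $x^\sigma_e\ge q/(1+\theta)$, the initial $u$ satisfies $u\ge c$. A release preserves both invariants by Lemma~\ref{lem:test}(a).

Now suppose that a round reaches Step 4, and put $g_{L+1}=\infty$. Throughout Step 3, a witness has been returned at $g_i$, and $h^*<g_k$ by Lemma~\ref{lem:test}(b). At the end, $k=i+1$. If $h^*>2g_i$, the number $2^{\lfloor\log_2h^*\rfloor}$ would be an entry of the list strictly between $g_i$ and $g_{i+1}$, which is impossible. So $h^*\le2g_i$, and Lemma~\ref{lem:test}(c) applies. The revision preserves $u\ge c$ and settles a pair that was outside $N$, and hence was not settled before. Resetting $N$ restores the second invariant.

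\emph{The number of updates.} The bounds $u_e$ never increase, so a settled pair stays settled. A settled pair has $c_e>0$, so Step 4 is executed at most $m-n$ times. At most $m$ releases occur before the next execution of Step 4. Hence there are at most $m(m+1)$ rounds. Each round makes at most $n+1$ updates outside its tests, and runs $O(\Lambda)$ tests of at most $mn$ updates each.

The running time is verified in Section~\ref{sec:impl}.
\end{proof}

\subsection{Implementing the Algorithm}\label{sec:impl}

Every optimization in Algorithm~\ref{alg} is a linear program on the model. For a positive vector $w$, consider the polytope
\[
\Bigl\{p\in\R^E:\ p\ge0,\ \ \ip{w}{p}=1,\ \ \sum_ap_{(t,a)}=\sum_e\hat K(t|e)\,p_e\ \text{ for every state }t\Bigr\}.
\]
It contains every $p^\sigma$. Because $\hat K$ is positive, each of its points puts mass on every state. Its equations have rank at most $n$, so a vertex uses exactly one action per state and is one of the points $p^\sigma$. These points span the solution space of the flow equations, since their average is strictly positive. Linear programming therefore supplies the oracle needed for \eqref{eq:span}. With $w=\mathbf 1$, it also finds $\tau_0$ and the minimizer in \textsc{Test}.

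The sizes of the numbers do not compound from one round to the next. Each $y^\sigma$ solves a linear system in $\hat K$. Each $\hat D$ is a sum of polynomially many products of an entry of some $y^\sigma$ and a received estimate. Each $u_e$ is either its initial value or a single quotient $11mW/y^\tau_e$. Each scale $g$ is $7\zeta$, $h(\tau_0)$, $\hat D(\tau_0)/(10m)$, or a power of two between $q\min_eu_e/2$ and $\max_eu_e$. So all of the linear programs have polynomial size, and optimal vertices can be found in polynomial time \citep{Kha79}. This completes the proof of Theorem~\ref{thm:main}.

When $\zeta>0$ and rewards are bounded, Assumption~\ref{ass} can be met by sampling. Every entry of $K$ is at least $1/(nH)$. By the multiplicative Chernoff bound, $O(nH\delta^{-2}\log(m/\xi))$ draws from $K$ for each pair give a suitable $\hat K$ with probability $1-\xi$. This is done once, and its cost does not depend on $\zeta$. Any advantage estimator with additive error at most $\delta\zeta$ can then be used, such as an average of rollouts.

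\section{Implications for the Simplex Method}

The feasible bases of the standard linear program for a discounted MDP are its deterministic policies. The reduced costs at a basis are the advantages, and an improving switch is a simplex pivot \citep{Ye11}. Algorithm~\ref{alg} is therefore a pivot rule with memory.

\begin{corollary}[A low-precision pivot rule]
The linear program of a discounted MDP with rational data has a deterministic pivot rule that reaches an optimal basis from any feasible basis in $O(m^6n^4)$ pivots and in polynomial time. The rule reads only the sign, the binary exponent and the leading $O(\log m)$ bits of each entry of $K$ and of each reduced cost at the bases that it visits.
\end{corollary}

\begin{proof}
Round the entries of $K$ to relative error $\delta/3$ and renormalize each distribution, which gives relative error at most $\delta$. Round the reduced costs to relative error $\delta$. Then Assumption~\ref{ass} holds with $\zeta=0$. Reduced costs have bit length polynomial in that of the data, and so do their rounded values. Apply Theorem~\ref{thm:main} with $\Lambda\le(mn)^3$.
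\end{proof}

The limit on what the rule reads is what gives this statement its content. A rule with access to the exact data could solve the program by other means and then propose $\pi^*$. The rule above has to learn about the rewards by pivoting, and it may never pivot to a worse basis in order to learn.

\section{Discussion}

We have shown that monotonic policy iteration from estimates need not slow down as the horizon grows. A logarithmic number of significant bits suffices to reach an exactly optimal policy, by improving switches only, in a number of updates polynomial in the numbers of states and actions. Monotonicity helps the analysis: along an improving sequence, the differences in return that we need are sums of nonnegative terms, and so they can be estimated with small relative error.

The result has clear limits. It is tabular, so it does not cover the restricted policy classes that motivated EMPI. Its polynomials are large, and we make no claim that the algorithm is practical or sample-efficient. In particular, the cost of producing each estimate by sampling still grows with the horizon. The algorithm also needs a coarse transition model and the approximate magnitudes of the advantages. We do not know whether a polynomial-time rule can do as well from the signs of the advantages alone. Nor does the argument extend to two-player stochastic games, where the mistakes of the two players can cancel and the loss is no longer a nonnegative linear function of occupancy.

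\end{document}
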